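\documentclass[12pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newtheorem{thm}{Theorem}
\allowdisplaybreaks

\title{Convergence rate to the lower tail dependence coefficient for distributions of power type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bivariate skew-$t$ distribution is known to approach its tail dependence coefficient at a power rate. We show that this is an instance of a general law. We consider random vectors, of any dimension, obtained by algebraic operations and real powers from finitely many latent variables whose density is built from powers, logarithms and smooth factors. Normal, gamma and $t$ variables are allowed, as are vine and factor copulas with $t$ links. If the margins are continuous, with tails asymptotic to pure powers, the rescaled copula converges uniformly at a polynomial rate, and has a complete power-logarithmic expansion outside a nowhere dense cone. If in addition the margins are identical, or their tail expansions contain no logarithms, the rate for the tail dependence coefficient is either exactly $u^{\gamma}(\log 1/u)^k$ or faster than every power. All these rates occur, and the marginal conditions cannot simply be dropped. For a subclass containing the skew-$t$, continuity of the margins alone gives an exact rate, with at most three iterated logarithms, unless the limit is attained.
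\end{abstract}

\section{Background and Motivation}

Let $\bX=(X_1,\dots,X_d)^T$ have continuous marginal distribution functions $F_1,\dots,F_d$ and copula $C$. Its coefficient of lower tail dependence is
\begin{equation}
\lambda_L=\lim_{u\to0^+}\lambda_L(u),\quad\text{where}\quad \lambda_L(u)=\frac{C(u,\dots,u)}{u}, \label{lambda}
\end{equation}
when the limit exists. It is the value at $\mathbf{1}=(1,\dots,1)^T$ of the lower tail copula
\begin{equation}
\Lambda(\bx)=\lim_{u\to0^+}\frac{C(u\bx)}{u},\qquad \bx\in[0,\infty)^d. \label{tailcopula}
\end{equation}
Data are only ever available at a positive level $u$, so the speed of these convergences governs the bias of estimators. The asymptotic theory of estimation therefore begins by assuming a rate. Einmahl, Krajina and Segers (2012), for example, assume a uniform error $O(u^\delta)$. The bias correction of Foug\`eres, de Haan and Mercadier (2015) assumes that there are second- and third-order terms.

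Such assumptions have been verified one family at a time. Kl\"uppelberg, Kuhn and Peng (2007) treat elliptical distributions whose radial variable satisfies a second-order condition. Manner and Segers (2011) discuss the rate for the symmetric $t$ copula, and B\"ucher, Volgushev and Zou (2019) treat Archimax copulas. Fung and Seneta (2014) consider the bivariate skew-$t$ vector
\begin{equation}
\bX=V^{-1/2}\mathbf{Z}, \label{skewt}
\end{equation}
where $\mathbf{Z}$ is skew normal and $V\sim\Gamma(\eta/2,\eta/2)$ is independent of it. They prove that $u^{-2/\eta}|\lambda_L(u)-\lambda_L|$ tends to a constant. They single out the expansion of the marginal quantile function as the central difficulty, and offer their result as a first step towards a study of $\lambda_L(u)-\lambda_L$ in general.

These calculations depend on an explicit copula or on a single radial variable. For general random scale constructions (Engelke, Opitz and Wadsworth (2019)), vines (Joe, Li and Nikoloulopoulos (2010)) and factor copulas (Krupskii and Joe (2013)), the results cited concern the leading term. When $\lambda_L>0$, the leading terms of the joint and marginal tails say nothing about the rate, since they cancel in $\lambda_L(u)-\lambda_L$. Any number of later terms may cancel as well.

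In this paper we obtain all the terms, for a class of distributions which is closed under the usual ways of building a model from latent variables. Within the class, our only hypotheses are on the univariate tails. We determine the form of the rate, while its exponent and constant in a particular model still have to be calculated. We know of no earlier second-order result for a class with such closure properties.

The method comes from real analytic geometry. That integrals of subanalytic functions are polynomials in subanalytic functions and their logarithms is due to Lion and Rolin (1998) and Comte, Lion and Rolin (2000). Cluckers and Miller (2011) proved that these polynomials are stable under integration, and Cluckers, Comte, Rolin and Servi (2024) added real powers as outer factors. Those results do not allow a normal or gamma density. Nor do they allow irrational powers inside other functions, as happens in a vine, and Soufflet (2002) showed that the expansions may then diverge. We follow their strategy of integrating one variable at a time, but work with $C^\infty$ factors, for which divergence does no harm. The one-dimensional integral that results is of the kind studied by Br\"uning and Seeley (1985) and Melrose (1992).

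\section{Distributions of Power Type}

Fix a subfield $\K$ of $\R$, which is to contain the exponents of the model. One may always take $\K=\R$, but a smaller field gives more information.

A set is called \emph{definable} if it can be described by finitely many equations, inequalities, Boolean operations and projections, using real constants, arithmetic, the powers $x^r$ ($x>0$, $r\in\K$), and restrictions to compact boxes of functions analytic near those boxes. A function is definable if its graph is. This is the o-minimal structure $\R^{\K}_{\rm an}$ of C.~Miller (1994). For $\K=\mathbb{Q}$ the definable functions are called (globally) \emph{subanalytic}. Compositions, inverses and maxima of definable functions are definable. A definable subset of $\R$ is a finite union of points and intervals, and a definable function on $\R^m$ is analytic outside a closed definable set with empty interior.

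We use the preparation theorem of Lion and Rolin (1997), in the form given by D.~J.~Miller (2006); see also Cluckers, Pila and Wilkie (2020).

\medskip\noindent
\textbf{(P)} \emph{Let $f_1,\dots,f_q$ be definable functions of $(x,y)\in\R^m\times\R$. Then $\R^{m+1}$ can be partitioned into finitely many definable graphs $\{x\in B,\ y=\xi(x)\}$ and bands $\{x\in B,\ \xi_1(x)<y<\xi_2(x)\}$, possibly unbounded, with the following property. For each band there is a definable function $\zeta(x)$, whose graph does not meet the band, such that on the band}
\begin{equation}
f_j(x,y)=a_j(x)\,t^{r_j}\,U_j\bigl(c_1(x)t^{s_1},\dots,c_p(x)t^{s_p}\bigr),\qquad t=|y-\zeta(x)|. \label{prep}
\end{equation}
\emph{Here $a_j,c_i$ are definable, $r_j,s_i\in\K$, the map $(c_i(x)t^{s_i})_{i\le p}$ is bounded on the band, and $U_j$ is analytic and positive near the closure of its range.}

\medskip\noindent
(The version for several functions follows from that for one, by using at each point the nearest of the individual centres $\zeta$.)

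Let $\A_m$ be the set of finite sums of finite products of functions on $\R^m$ of the three kinds
\begin{equation}
a(x),\qquad \log c(x),\qquad \Psi\bigl(b_1(x),\dots,b_p(x)\bigr), \label{generators}
\end{equation}
where $a,c,b_1,\dots,b_p$ are definable, $c>0$, the $b_i$ are bounded, and $\Psi\in C^\infty(\R^p)$ is arbitrary. These algebras are closed under substitution of definable maps and contain the indicators of definable sets. A function given on a definable subset is extended by zero.

We say that $\bX$ is \emph{of power type} if
\begin{equation}
\bX\stackrel{d}{=}\psi(\bY),\quad\text{with $\psi:\R^n\to\R^d$ definable and $\bY$ having a density in $\A_n$.} \label{model}
\end{equation}
The vector $\bX$ itself need not have a density. The class is closed under joining independent vectors, taking finite mixtures, and conditioning on a definable event of positive probability. It is also closed under definable maps, such as taking margins, sums, products, powers and maxima. Two groups of examples indicate its extent.

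First, if $\phi\ge0$ is definable, then $e^{-\phi}=\Psi(1/(1+\phi))$, where $\Psi(t)=e^{1-1/t}$ for $t>0$ and $\Psi(t)=0$ otherwise. Thus normal, gamma, Weibull and generalised inverse Gaussian variables are of power type, along with beta, Pareto and $t$ variables. A skew normal vector has the form $\operatorname{sign}(N_0)(N_1,\dots,N_d)^T$ with $(N_0,\dots,N_d)$ normal. Hence (\ref{skewt}) is of power type in any dimension, and remains so when $V$ is any positive variable of power type. So are the extended and unified skew-$t$ distributions, and linear or max-linear factor models in such variables.

Second, the $t$ distribution function with $\eta\in\K$ degrees of freedom is definable, since near $-\infty$ it is $|x|^{-\eta}$ times an analytic function of $1/|x|$. The $t$ copula therefore has a definable density and definable conditional distribution functions, as do the Clayton, Frank and BB1 copulas. A (simplified) regular vine assembled from these has a definable density. All its margins, and in particular the corresponding factor copulas, are of power type.

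We now state the conditions on the margins. Let $x_i^*$ be the lower end point of $F_i$. Put $\tau=x-x_i^*$ if $x_i^*$ is finite and $\tau=1/|x|$ otherwise. The conditions, for each $i$ and as $x\downarrow x_i^*$, are:
\begin{itemize}
\item[(M1)] $F_i(x)\sim c_i\tau^{\alpha_i}$ for some $c_i,\alpha_i>0$;
\item[(M2)] (M1) holds and, for every $N$, $F_i(x)$ is a finite linear combination of powers of $\tau$, plus $o(\tau^N)$.
\end{itemize}
Uniform margins satisfy (M2), so nothing has to be checked for a vine or factor copula. The skew-$t$ satisfies (M2), because near $-\infty$ its marginal density is $|x|^{-\eta-1}$ times a positive analytic function of $x^{-2}$. Light-tailed margins, such as those of the skew normal, fail (M1).

Throughout, $\ell=\log(1/u)$. A function of $u$ \emph{has an expansion} if, for every $N$, it is a finite linear combination of terms $u^\gamma\ell^k$ ($\gamma\in\K$, $\gamma\le N$, $k=0,1,\dots$), plus $o(u^N)$ as $u\to0^+$. The coefficients are then unique. Our aim is to prove that $\lambda_L(u)$ has an expansion for every vector of power type whose continuous margins satisfy (M2), so that
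\begin{equation}
\lambda_L(u)-\lambda_L\sim c\,u^\gamma\ell^k,\qquad c\neq0,\quad 0<\gamma\in\K,\quad k\in\{0,1,\dots\}, \label{rate}
\end{equation}
unless the convergence is faster than every power of $u$.

Section 3 shows that the distribution function of (\ref{model}) lies in $\A_d$, and expands the marginal quantiles. Section 4 deduces (\ref{rate}) and the corresponding results for the tail copula, and examines the role of the hypotheses.

\section{Distribution Function and Lower Quantile results}

Let $h\in\A_{m+1}$, and apply (P) to all the definable functions occurring in $h$. If one of them, $f=at^rU$, is bounded, then so is $at^r$, because $U$ is bounded away from zero. We may then add $at^r$ to the list of bounded monomials $c_it^{s_i}$. If $f$ is positive, then $\log f=\log a+r\log t+\log U$. Finally, a function which is $C^\infty$ near a compact set agrees on that set with one which is $C^\infty$ everywhere. It follows that, on each band, $h$ is a finite sum of terms
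\begin{equation}
A(x)\,t^r(\log t)^k\,\Psi\bigl(c_1(x)t^{s_1},\dots,c_p(x)t^{s_p}\bigr), \label{normal}
\end{equation}
with $A\in\A_m$, $r,s_i\in\K$, $\Psi\in C^\infty(\R^p)$, and the arguments of $\Psi$ bounded on the band.

For a scalar $v>0$ and a vector $\mu$ we write $v^\mu=(v^{\mu_1},v^{\mu_2},\dots)$. For a vector $z$ and a multi-index $j$, $z^j$ denotes the usual monomial. Our first result describes the behaviour of $h$ as its last variable tends to zero.

\begin{thm}\label{expansion}
Let $h\in\A_{m+1}$. There are functions $A_{\gamma,k}\in\A_m$, with $\gamma\in\K$ and $k=0,1,\dots$, such that for every $x\in\R^m$ and every $N$,
\begin{equation}
h(x,u)=\sum_{\gamma\le N}\sum_kA_{\gamma,k}(x)\,u^\gamma\ell^k+o(u^N),\quad\text{as $u\to0^+$}. \label{hexp}
\end{equation}
The sum is over a finite set which does not depend on $x$. Outside a closed definable set $Z_0$ with empty interior, all the $A_{\gamma,k}$ are $C^\infty$ and (\ref{hexp}) holds locally uniformly in $x$.
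\end{thm}

\begin{proof}
For fixed $x$, the points $(x,u)$ with $u>0$ small all lie in one band. So $\R^m$ is a finite disjoint union of definable sets $B$, each carrying a definable function $\beta>0$ such that $h$ is a sum of terms (\ref{normal}) on $\{x\in B,\ 0<u<\beta(x)\}$. Subdivide so that $\zeta$ is either identically zero or nowhere zero on $B$.

In the second case, decrease $\beta$ so that $\beta\le|\zeta|/2$. Then $t=|\zeta|(1-u/\zeta)$, with the last factor in $[\frac12,\frac32]$. Each $c_it^{s_i}$ is a smooth function of the bounded quantities $c_i|\zeta|^{s_i}$ and $u/\zeta$, and $t^r$ and $\log t$ are rewritten in the same way. Thus in both cases we may take $t=u$.

A monomial $c_i(x)u^{s_i}$ with $s_i<0$ is bounded only if $c_i=0$. Collecting those with $s_i=0$ into a bounded vector $b(x)$, we may write each term as
\[
A(x)\,u^r\ell^k\,\Psi\bigl(b(x),z\bigr),\qquad z_i=c_i(x)u^{s_i},\quad s_i>0.
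\]
By Taylor's formula, for every $n$,
\[
\Psi\bigl(b(x),z\bigr)=\sum_{|j|<n}\frac{\partial_z^j\Psi(b(x),0)}{j!}\,c(x)^j\,u^{s\cdot j}+O(|z|^n).
\]
This gives (\ref{hexp}), with coefficients in $\A_m$. Only finitely many definable functions of $x$ occur in the various $A$, $b$, $c$, $\beta$ and indicators of $B$, and they do not depend on $n$. Choose $Z_0$ so that all of them are analytic outside it. The last assertion follows.
\end{proof}

We shall use the following consequence repeatedly. If $h(x,u)$ stays bounded as $u\to0^+$, then $A_{\gamma,k}(x)=0$ whenever $\gamma<0$, or $\gamma=0$ and $k>0$. In that case
\begin{equation}
h(x,u)=A_{0,0}(x)+O(u^\delta)\quad\text{for some $\delta>0$}. \label{limit}
\end{equation}

The next theorem allows latent variables to be integrated out.

\begin{thm}\label{integration}
For every $h\in\A_{m+n}$ there is $g\in\A_m$ such that
\[
g(x)=\int_{\R^n}h(x,y)\,dy
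\]
at every $x$ for which $h(x,\cdot)$ is integrable. In particular, the distribution function of a $d$-dimensional vector of power type belongs to $\A_d$.
\end{thm}

\begin{proof}
We first study the integral
\begin{equation}
J(b,\sigma)=\int_\sigma^1v^{r-1}(\log v)^k\,\Psi\bigl(b,v^\mu,(\sigma/v)^\nu\bigr)\,dv,\qquad b\in\R^p,\ \sigma>0, \label{J}
\end{equation}
where $\Psi$ is $C^\infty$, $r\in\K$, and the entries of $\mu$ and $\nu$ are positive elements of $\K$. By adding dummy variables we may suppose that neither vector is empty. Let $\kappa>0$ be the least of their entries. We claim that
\begin{equation}
J(b,\sigma)=\sum_{l=0}^{k+1}(\log\sigma)^l\bigl\{\sigma^r\Psi_l(b,\sigma^\mu)+\widetilde\Psi_l(b,\sigma^\nu)\bigr\}+R(b,\sigma), \label{Jform}
\end{equation}
where $\Psi_l$, $\widetilde\Psi_l$ and $R$ are $C^\infty$ on the whole of their Euclidean spaces. In proving this, all estimates are for $\sigma\to0^+$ and are locally uniform in $b$.

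\medskip\noindent
\emph{Step 1: one end point.} For smooth $\Xi$ and real $\rho$, consider
\begin{equation}
\int_\sigma^1v^{\rho-1}(\log v)^l\,\Xi(b,v^\mu)\,dv. \label{oneside}
\end{equation}
Expand $\Xi(b,z)$ in $z$ by Taylor's formula, with remainder $O(|z|^L)$, where $\rho+L\kappa>1$. The term in $z^i$ integrates to a smooth function of $b$ multiplied by
\[
\text{constant}+\sigma^{\rho+\mu\cdot i}\times(\text{a polynomial in $\log\sigma$ of degree at most $l+1$}).
\]
Write the integral of the remainder as $\int_0^1-\int_0^\sigma$. The first part is smooth in $b$ and free of $\sigma$, and the second is $O(\sigma^{\rho+L\kappa-1})$. As $L$ is arbitrary, (\ref{oneside}) has an expansion with exponents $0$ and $\rho+\mu\cdot i$, and with coefficients smooth in $b$.

\medskip\noindent
\emph{Step 2: both end points.} Expand $\Psi(b,z,w)$ in $w$, and then expand the remainder in $z$. For bounded $z,w$ this gives
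\[
\Psi(b,z,w)=\sum_{|j|<L}w^j\,\Xi_j(b,z)+\sum_{|i|<L}z^i\,\widetilde\Xi_i(b,w)+O(|z|^L|w|^L),
\]
with smooth $\Xi_j$ and $\widetilde\Xi_i$. Put $z=v^\mu$ and $w=(\sigma/v)^\nu$, where $\sigma\le v\le1$. Then $|z||w|=O(\sigma^\kappa)$, so the last term contributes $O(\sigma^{L\kappa-|r|-1})$ to $J$.

A term of the first sum contributes $\sigma^{\nu\cdot j}$ times an integral (\ref{oneside}) with $\rho=r-\nu\cdot j$. After the substitution $v\mapsto\sigma/v$, a term of the second sum contributes
\[
\sigma^{r+\mu\cdot i}\int_\sigma^1v^{-r-\mu\cdot i-1}(\log\sigma-\log v)^k\,\widetilde\Xi_i(b,v^\nu)\,dv,
\]
to which Step 1 applies with $\nu$ in place of $\mu$. Since $L$ is arbitrary, $J$ has an expansion with coefficients smooth in $b$. Each exponent is of the form $r+\mu\cdot i$ or $\nu\cdot j$, and the powers of $\log\sigma$ do not exceed $k+1$.

\medskip\noindent
\emph{Step 3: summing the expansion.} Borel's lemma states that every formal series $\sum_ia_i(b)z^i$ with $C^\infty$ coefficients is the Taylor series at $z=0$ of a $C^\infty$ function of $(b,z)$. Choose one representation, $r+\mu\cdot i$ or $\nu\cdot j$, for each exponent in Step 2. The lemma then gives $\Psi_l$ and $\widetilde\Psi_l$ such that the sum in (\ref{Jform}) has the same expansion as $J$. Define $R$ for $\sigma>0$ by (\ref{Jform}). Then $R$ is smooth there, and $R=O(\sigma^N)$ for all $N$.

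Differentiation of (\ref{J}) and of the sum in (\ref{Jform}) shows that each partial derivative of $R$, of any order, is $O(\sigma^{-M})$ for some $M$. Take $M$ to serve for the second derivatives. A difference quotient with step $\sigma^L$, $L\ge2$, shows that each first derivative is $O(\sigma^{N-L}+\sigma^{L-M})$. Hence the first derivatives are also smaller than every power of $\sigma$, and by induction so are all derivatives. Thus $R$, extended by zero to $\sigma\le0$, is $C^\infty$. This proves (\ref{Jform}).

\medskip\noindent
\emph{Step 4: the general integral.} Let $n=1$. On a band, $h$ is a sum of terms (\ref{normal}), and $t$ runs over an interval $(\alpha_0(x),\beta_0(x))$ with $0\le\alpha_0<\beta_0\le\infty$. Introduce a further variable $\varepsilon\in(0,1)$, and put
\[
\alpha=\max(\alpha_0,\varepsilon),\qquad \beta=\min(\beta_0,1/\varepsilon),\qquad \sigma=\alpha/\beta.
\]
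These are definable functions of $(x,\varepsilon)$. Where $\alpha<\beta$, integrate (\ref{normal}) over $\alpha<t<\beta$, substituting $t=\beta v$. We have
\[
c_it^{s_i}=(c_i\beta^{s_i})\,v^{s_i}\quad(s_i\ge0),\qquad c_it^{s_i}=(c_i\alpha^{s_i})\,(\sigma/v)^{|s_i|}\quad(s_i<0).
\]
The factors $c_i\beta^{s_i}$ and $c_i\alpha^{s_i}$ are limits of a bounded monomial at the ends of the interval. So they form a bounded definable vector $b(x,\varepsilon)$. The integral is therefore a finite sum of elements of $\A_{m+1}$, each multiplied by a function $J(b(x,\varepsilon),\sigma(x,\varepsilon))$ of the form (\ref{J}). Since $0<\sigma<1$, it belongs to $\A_{m+1}$ by (\ref{Jform}).

Summing over the bands gives a function $G(x,\varepsilon)$ in $\A_{m+1}$. If $h(x,\cdot)$ is integrable, then $G(x,\varepsilon)\to\int h(x,y)\,dy$ as $\varepsilon\to0^+$. By (\ref{limit}), this limit is the coefficient $A_{0,0}(x)$ in the expansion of $G$, which lies in $\A_m$. The case of general $n$ follows by induction and Fubini's theorem.

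Finally, if $f$ is the density of $\bY$ in (\ref{model}), then $P(\bX\le\bx)$ is the integral over $y$ of $1\{\psi(y)\le\bx\}f(y)$, an element of $\A_{d+n}$.
\end{proof}

Suppose now that $\bX$ is of power type, with continuous margins satisfying (M1). By Theorems \ref{expansion} and \ref{integration}, $F_i$ has an expansion in $\tau$, so $\alpha_i\in\K$. Replace $X_i$ by $g_i(X_i)$, where $g_i$ is definable, continuous and strictly increasing on $(x_i^*,\infty)$, and equals $c_i\tau^{\alpha_i}$ near $x_i^*$. This preserves the copula, the property of being of power type, and (M2) if it holds. Identical margins remain identical if we use the same $g_i$ for each. We may thus suppose that
\begin{equation}
X_i>0\ \text{almost surely}\quad\text{and}\quad F_i(t)\sim t\ \text{as $t\to0^+$}. \label{standard}
\end{equation}
The proof of the next theorem iterates the recursive step in Theorem 2 of Fung and Seneta (2014).

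\begin{thm}\label{quantile}
Let $\bX$ be of power type, with continuous margins satisfying (\ref{standard}). Then
\[
F_i^{-1}(u)=u\bigl(1+w_i(u)\bigr),
\]
where $w_i$ has an expansion with positive exponents. If (M2) holds, this expansion contains no logarithms, and for every $N$ there is a definable function $q_i$ such that
\begin{equation}
F_i(q_i(u))=u+o(u^{N+1}),\quad\text{as $u\to0^+$}. \label{approxq}
\end{equation}
\end{thm}

\begin{proof}
We drop the index $i$. As $F(t)/t$ has an expansion and tends to $1$, the geometric series shows that $e(t)=t/F(t)-1$ has an expansion with positive exponents. Let $\delta>0$ be smaller than all of them. Fix $N>0$, and let $e_N$ be the sum of the terms with exponent at most $N$. Then $e_N(t)$ and $te_N'(t)$ are $O(t^\delta)$.

Since $F(F^{-1}(u))=u$, we have $w\to0$ and
\[
w=e\bigl(u(1+w)\bigr)=e_N\bigl(u(1+w)\bigr)+o(u^N).
\]
Define $w^{(0)}=0$ and $w^{(j+1)}=e_N(u(1+w^{(j)}))$. By the mean value theorem,
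\[
|w-w^{(j+1)}|\le O(u^\delta)\,|w-w^{(j)}|+o(u^N).
\]
Hence $w=w^{(j)}+o(u^N)$ once $j>N/\delta$. By induction, using the Taylor series of $(1+w)^\gamma$ and $\log(1+w)$, each $w^{(j)}$ has an expansion with positive exponents. So the same is true of $w$. If $e$ has no logarithmic terms, none arises.

Under (M2), let $q$ be the sum of the terms of $F^{-1}$ with exponent at most $N+1$. It is a finite sum of powers, and so is definable. Write $F(t)=F_N(t)+o(t^{N+1})$, where the finite sum $F_N$ has a bounded derivative near $0$. Then
\[
F(q(u))-u=F_N(q(u))-F_N(F^{-1}(u))+o(u^{N+1})=o(u^{N+1}).\qedhere
\]
\end{proof}

\section{Main result}

\begin{thm}\label{main}
Let $\bX$ be a $d$-dimensional vector of power type, with continuous margins satisfying (M1).
\begin{itemize}
\item[(i)] The limit (\ref{tailcopula}) exists, and for some $\delta>0$,
\begin{equation}
\sup_{\bx\in[0,1]^d}\left|\frac{C(u\bx)}{u}-\Lambda(\bx)\right|=O(u^\delta),\quad\text{as $u\to0^+$}. \label{uniform}
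\end{equation}
\item[(ii)] There is a relatively closed definable cone $Z\subset(0,\infty)^d$ with empty interior such that, for every $N$,
\begin{equation}
\frac{C(u\bx)}{u}=\Lambda(\bx)+\sum_{0<\gamma\le N}\sum_kM_{\gamma,k}(\bx)\,u^\gamma\ell^k+o(u^N), \label{full}
\end{equation}
locally uniformly on $(0,\infty)^d\setminus Z$, where the coefficients are $C^\infty$. The sum is over a finite set not depending on $\bx$, and $\gamma\in\K$. If $d=2$, then $Z$ consists of at most finitely many rays.
\item[(iii)] If (M2) holds, an expansion (\ref{full}) is valid at every $\bx\in(0,\infty)^d$, again over a finite set not depending on $\bx$.
\item[(iv)] If (M2) holds, or if the margins are identical, then $\lambda_L(u)$ has an expansion. Consequently either (\ref{rate}) holds, or $\lambda_L(u)-\lambda_L=O(u^N)$ for every $N$.
\end{itemize}
\end{thm}

\begin{proof}
Assume (\ref{standard}), and let $H$ be the joint distribution function. By Theorem \ref{integration},
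\[
h(\bx,u)=H(u\bx)/u
\]
belongs to $\A_{d+1}$. We shall use the Lipschitz property of copulas,
\begin{equation}
|C(\mathbf{v})-C(\mathbf{v}')|\le\sum_{i=1}^d|v_i-v_i'|. \label{lip}
\end{equation}

(i) For $\bx\in[0,\infty)^d$ we have $0\le h(\bx,u)\le F_1(ux_1)/u$, which is bounded as $u\to0^+$. By (\ref{limit}), $h(\bx,u)\to A_{0,0}(\bx)$. Also $F_i(t)=t+O(t^{1+\delta_1})$ for some $\delta_1>0$. Since $H(u\bx)=C(F_1(ux_1),\dots,F_d(ux_d))$, (\ref{lip}) gives
\begin{equation}
C(u\bx)/u=h(\bx,u)+O(u^{\delta_1}), \label{Ch}
\end{equation}
uniformly for bounded $\bx$. So $\Lambda$ exists and equals $A_{0,0}$ on $[0,\infty)^d$. In particular $\Lambda\in\A_d$.

To obtain uniformity, apply Theorem \ref{integration} a second time, now integrating over $\bx$. It shows that
\[
D(u)=\int_{[0,1]^d}\bigl\{h(\bx,u)-\Lambda(\bx)\bigr\}^2\,d\bx
\]
belongs to $\A_1$. By bounded convergence $D(u)\to0$, so $D(u)=O(u^{\delta_2})$ for some $\delta_2>0$, by (\ref{limit}). Put $\Delta_u(\bx)=C(u\bx)/u-\Lambda(\bx)$. By (\ref{Ch}), $\int_{[0,1]^d}\Delta_u^2=O(u^{\delta_3})$ for some $\delta_3>0$.

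Let $S\le1$ be the maximum of $|\Delta_u|$ on $[0,1]^d$. By (\ref{lip}), $\Delta_u$ has Lipschitz constant at most $2d$ in the maximum norm. So $|\Delta_u|\ge S/2$ on some cube of side $S/(4d)$ inside $[0,1]^d$, and
\[
(S/2)^2\bigl(S/(4d)\bigr)^d\le\int_{[0,1]^d}\Delta_u^2=O(u^{\delta_3}).
\]
This proves (\ref{uniform}), with $\delta=\delta_3/(d+2)$.

(ii) By Theorem \ref{quantile},
\[
\frac{C(u\bx)}{u}=h(\bx+\mathbf{y},u),\qquad y_i=x_i\,w_i(ux_i).
\]
Each $y_i$ has an expansion in $u$ with positive exponents. It holds locally uniformly in $x_i>0$, and its coefficients are smooth. Let $Z_0$ be the set given for $h$ by Theorem \ref{expansion}, and let $\bx$ range over a compact subset of $(0,\infty)^d\setminus Z_0$. As $\mathbf{y}\to0$, we may use (\ref{hexp}) at the point $\bx+\mathbf{y}$:
\[
\frac{C(u\bx)}{u}=\Lambda(\bx+\mathbf{y})+\sum_{0<\gamma\le N}\sum_kA_{\gamma,k}(\bx+\mathbf{y})\,u^\gamma\ell^k+o(u^N).
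\]
Expand the smooth functions $\Lambda$ and $A_{\gamma,k}$ about $\bx$, to an order at which the remainder is $o(u^N)$, and insert the expansions of the $y_i$. This gives (\ref{full}) outside $Z_0$.

Now let $Z$ be the set of $\bx\in(0,\infty)^d$ such that $s\bx\in Z_0$ for all $s>0$. It is a relatively closed definable cone contained in $Z_0$. If $s\bx\notin Z_0$, the identity $C(u\bx)=C((u/s)\,s\bx)$ transfers the expansion from a neighbourhood of $s\bx$ to a neighbourhood of $\bx$. It introduces no new exponents and no higher powers of $\ell$. For $d=2$, the slopes of the rays in $Z$ form a definable subset of $\R$ containing no interval, and hence a finite set.

(iii) Fix $N$, and take $q_1,\dots,q_d$ as in (\ref{approxq}). By (\ref{lip}), for every $\bx\in(0,\infty)^d$,
\[
\frac{C(u\bx)}{u}=\frac{H\bigl(q_1(ux_1),\dots,q_d(ux_d)\bigr)}{u}+o(u^N).
\]
The $q_i$ are definable, so the first term on the right belongs to $\A_{d+1}$. Theorem \ref{expansion} applies to it at every $\bx$. Since it tends to $\Lambda(\bx)$, its only term with exponent $\gamma\le0$ is the constant $\Lambda(\bx)$.

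(iv) Under (M2), put $\bx=\mathbf{1}$ in (iii). If the margins are identical, then $C(u\mathbf{1})=H(t\mathbf{1})$ with $t=u(1+w_1(u))$. The function $H(t\mathbf{1})$ belongs to $\A_1$, so it has an expansion in $t$, and substitution gives an expansion in $u$. In either case, if some coefficient of $\lambda_L(u)-\lambda_L$ is non-zero, the dominant such term gives (\ref{rate}). Otherwise the difference is $o(u^N)$ for every $N$.
\end{proof}

Part (i) applies to every subvector of $\bX$. By inclusion and exclusion, a uniform polynomial bound then holds also for the convergence to the stable tail dependence function. This is the rate condition assumed by Einmahl, Krajina and Segers (2012), written for lower tails. Upper tails are treated by passing to $-\bX$.

Parts (ii) and (iii) supply the higher-order terms. Unless every $M_{\gamma,k}$ vanishes on the set concerned, there is a dominant pair $(\gamma,k)$, and
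\[
\frac{C(u\bx)/u-\Lambda(\bx)}{u^\gamma\ell^k}\to M_{\gamma,k}(\bx),\qquad M_{\gamma,k}\not\equiv0.
\]
The limit is homogeneous of degree $1+\gamma$. The convergence is locally uniform off $Z$ in case (ii), and pointwise everywhere in case (iii). When $\lambda_L=0$, (\ref{rate}) is the representation of Ledford and Tawn (1997), with its slowly varying function identified as an integer power of $\ell$.

For a smaller class of models we can dispense with (M1) and (M2), and also say exactly what happens when the convergence is faster than every power. Let $\mathcal{C}^{\K}$ be the algebra generated by the functions $f^r$ and $\log f$, where $f$ is positive and subanalytic and $r\in\K$. It contains all subanalytic functions. Theorem 2.4 of Cluckers, Comte, Rolin and Servi (2024) states that the first assertion of our Theorem \ref{integration} holds with $\mathcal{C}^{\K}$ in place of $\A$. Write $\ell_1=\ell$ and $\ell_{j+1}=\log\ell_j$.

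\begin{thm}\label{algebraic}
In (\ref{model}), suppose that $\psi$ is subanalytic, that the density of $\bY$ belongs to $\mathcal{C}^{\K}$, and that $\bX$ has continuous margins. Then $\lambda_L$ exists, and either $\lambda_L(u)=\lambda_L$ for all small $u$, or
\[
\lambda_L(u)-\lambda_L\sim c\,u^{a_0}\ell_1^{a_1}\ell_2^{a_2}\ell_3^{a_3},\quad\text{as $u\to0^+$},
\]
for some $c\neq0$ and $a_0,\dots,a_3\in\K$.
\end{thm}

\begin{proof}
Let $\Hh_n$ be the set of germs at $u=0^+$ of the functions $f(u,\ell_1,\dots,\ell_n)$ with $f$ definable. It is closed under definable operations. We first recall why each non-zero element of $\Hh_n$ satisfies
\begin{equation}
f\sim c\,u^{a_0}\ell_1^{a_1}\cdots\ell_n^{a_n},\qquad c\neq0,\quad a_j\in\K. \label{monomial}
\end{equation}
Use induction on $n$, and put $x=(\ell_1,\dots,\ell_n)$, which is empty if $n=0$. By the induction hypothesis, with $1/\ell_1$ in place of $u$, each definable function of $x$ is eventually zero or asymptotic to a non-zero multiple of a product of powers of $\ell_1,\dots,\ell_n$.

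Apply (P) to $f$, with $u$ as the last variable, and recentre as in the proof of Theorem \ref{expansion}. For small $u$, the point $x$ stays in one of the sets $B$, and $u<\beta(x)$. Hence $f=a(x)u^rU(b(x),z)$, where $z_i=c_i(x)u^{s_i}$ and $s_i>0$. Here $z\to0$, and the bounded vector $b(x)$ converges. So $U$ has a positive limit, which proves (\ref{monomial}).

The logarithm is definable on compact subintervals of $(0,\infty)$. It therefore follows from (\ref{monomial}) that the logarithm of a positive element of $\Hh_n$ is a linear combination of $\ell_1,\dots,\ell_{n+1}$ plus an element of $\Hh_n$. In particular it lies in $\Hh_{n+1}$.

After increasing subanalytic transformations of the margins, all lower end points are $0$. By the theorem quoted above, the joint distribution function $H$ and the $F_i$ belong to $\mathcal{C}^{\K}$. Near $t=0$, $F_i(t)$ is then a polynomial in $\log(1/t)$ with definable coefficients. It is positive and tends to zero, so
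\[
F_i(t)\sim c\,t^\alpha\bigl(\log(1/t)\bigr)^k,\qquad c>0,\quad 0<\alpha\in\K,\quad k\in\{0,1,\dots\}.
\]
Being analytic, non-decreasing and non-constant on an interval $(0,t_0)$, it is strictly increasing there. Inversion gives
\[
F_i^{-1}(u)=u^{1/\alpha}\ell_1^{-k/\alpha}\,\xi(u),\qquad \xi(u)\to\xi_0\in(0,\infty).
\]
For $t=u^{1/\alpha}\ell_1^{-k/\alpha}\xi$ with $\xi\in[\xi_0/2,2\xi_0]$, the quantity
\[
\log(1/t)=(\ell_1+k\ell_2)/\alpha-\log\xi
\]
is a definable function of $(\ell_1,\ell_2,\xi)$. Thus $F_i(t)=u$ is a definable equation in $(u,\ell_1,\ell_2,\xi)$. For small $u$ its unique solution in that interval is $\xi(u)$. Hence $F_i^{-1}\in\Hh_2$.

Consequently $\lambda_L(u)=H(F_1^{-1}(u),\dots,F_d^{-1}(u))/u$ is a polynomial in elements of $\Hh_2$ and logarithms of positive elements of $\Hh_2$, and so lies in $\Hh_3$. It is bounded, so it converges by (\ref{monomial}). A second application of (\ref{monomial}), to $\lambda_L(u)-\lambda_L$, completes the proof.
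\end{proof}

Three examples show that the list of rates in Theorem \ref{main} cannot be shortened, and that its marginal conditions cannot be omitted. In them, $T$ and $T'$ are uniform on $(0,1)$, and $T,T',W,S$ are independent.

\medskip\noindent
\emph{All the rates occur.} Let $p\in\A_1$ take values in $[0,1]$, with $p(t)=p(1-t)$. Put $X_1=T$. Given $T$, let $X_2=T$ with probability $p(T)$, and $X_2=1-T$ otherwise. This vector is of power type, its margins are uniform, and
\[
u\lambda_L(u)=\int_0^up(t)\,dt,\qquad u<\tfrac12.
\]
Given $\lambda\in(0,1)$, $c\neq0$, $0<\gamma\in\K$ and $k$, we can choose $p$ so that $\lambda_L(u)=\lambda+cu^\gamma\ell^k$ for small $u$. We can equally obtain $\lambda_L(u)=\lambda+e^{-1/u}\sin(1/u)$. So in the second alternative of Theorem \ref{main}(iv), the difference need not even have a constant sign.

\medskip\noindent
\emph{Part (i) fails without (M1).} Let $\bX$ equal $(T,T)$, $(TT',1+T)$ or $(1+T,TT')$, each with probability $\frac13$. For $t<1$ we have $3F_i(t)=2t+t\log(1/t)$ and $3H(t,t)=t$. Hence $\lambda_L=0$ and $\lambda_L(u)\sim1/\ell$.

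\medskip\noindent
\emph{Part (iv) fails under (M1) alone.} Let $P(W>w)=e^{-\sqrt w}$ for $w>0$, and $P(S\le t)=t+t^2\log t$ for $0<t<1$. Let $\bX$ equal $(T,T+T^2W)$, $(T,1+T)$ or $(1+T,S)$, each with probability $\frac13$. This vector is of power type, and near zero
\[
3F_1(x)=2x,\qquad 3F_2(y)=2y-y^2\log(1/y)+O(y^2).
\]
So (M1) holds. The quantiles at level $u$ are $x=3u/2$ and $y=x+mx^2$, where $m=\ell/2+O(1)$. Substituting $t=x-x^2s$,
\[
x-3C(u,u)=\int_0^xe^{-\sqrt{y-t}/t}\,dt=x^2\int_0^{1/x}\exp\left(-\frac{\sqrt{m+s}}{1-xs}\right)ds.
\]
The last integral is at most $\int_0^\infty e^{-\sqrt{m+s}}\,ds=2(1+\sqrt m)e^{-\sqrt m}$. Restricting it to $s\le m$ shows that it is asymptotic to this bound. Therefore
\[
\lambda_L(u)-\tfrac12\sim-\tfrac32\,u\,\sqrt{\ell/2}\;e^{-\sqrt{\ell/2}},
\]
which is not of the form (\ref{rate}). A single logarithm in the second term of one margin has made the diagonal an exceptional ray. This bears out the emphasis which Fung and Seneta place on the univariate quantile function.

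\medskip
We return finally to the skew-$t$. In any dimension it can be written as $\operatorname{sign}(Y_0)(Y_1,\dots,Y_d)^T$, with $(Y_0,\dots,Y_d)$ multivariate $t$ (Azzalini and Capitanio (2003)). Theorems \ref{main} and \ref{algebraic} therefore both apply, with $\K=\mathbb{Q}(\eta)$. Together they show that (\ref{rate}) holds with $\gamma\in\mathbb{Q}(\eta)$, unless $\lambda_L(u)$ is constant near zero. This agrees with the bivariate exponent $2/\eta$. Both theorems also apply, with $\K=\mathbb{Q}$, to every margin of a vine or factor copula whose links are $t$ copulas with rational degrees of freedom. For all of these, either $\lambda_L(u)$ is constant near zero, or (\ref{rate}) holds with a rational exponent.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Azzalini, A. and Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. \emph{J. R. Stat. Soc. B} \textbf{65}, 367--389.

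Br\"uning, J. and Seeley, R. (1985). Regular singular asymptotics. \emph{Adv. Math.} \textbf{58}, 133--148.

B\"ucher, A., Volgushev, S. and Zou, N. (2019). On second order conditions in the multivariate block maxima and peak over threshold method. \emph{J. Multivariate Anal.} \textbf{173}, 604--619.

Cluckers, R., Comte, G., Rolin, J.-P. and Servi, T. (2024). Mellin transforms of power-constructible functions. \emph{Adv. Math.} \textbf{459}; arXiv:2304.04538.

Cluckers, R. and Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Math. J.} \textbf{156}, 311--348.

Cluckers, R., Pila, J. and Wilkie, A. (2020). Uniform parameterization of subanalytic sets and diophantine applications. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} \textbf{53}, 1--42.

Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.} \textbf{44}, 884--888.

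Einmahl, J. H. J., Krajina, A. and Segers, J. (2012). An M-estimator for tail dependence in arbitrary dimensions. \emph{Ann. Statist.} \textbf{40}, 1764--1793.

Engelke, S., Opitz, T. and Wadsworth, J. (2019). Extremal dependence of random scale constructions. \emph{Extremes} \textbf{22}, 623--666.

Foug\`eres, A.-L., de Haan, L. and Mercadier, C. (2015). Bias correction in multivariate extremes. \emph{Ann. Statist.} \textbf{43}, 903--934.

Fung, T. and Seneta, E. (2014). Convergence rate to a lower tail dependence coefficient of a skew-$t$ distribution. \emph{J. Multivariate Anal.} \textbf{128}, 62--72.

Joe, H., Li, H. and Nikoloulopoulos, A. K. (2010). Tail dependence functions and vine copulas. \emph{J. Multivariate Anal.} \textbf{101}, 252--270.

Kl\"uppelberg, C., Kuhn, G. and Peng, L. (2007). Estimating the tail dependence function of an elliptical distribution. \emph{Bernoulli} \textbf{13}, 229--251.

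Krupskii, P. and Joe, H. (2013). Factor copula models for multivariate data. \emph{J. Multivariate Anal.} \textbf{120}, 85--101.

Ledford, A. W. and Tawn, J. A. (1997). Modelling dependence within joint tail regions. \emph{J. R. Stat. Soc. B} \textbf{59}, 475--499.

Lion, J.-M. and Rolin, J.-P. (1997). Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles. \emph{Ann. Inst. Fourier} \textbf{47}, 859--884.

Lion, J.-M. and Rolin, J.-P. (1998). Int\'egration des fonctions sous-analytiques et volumes des sous-ensembles sous-analytiques. \emph{Ann. Inst. Fourier} \textbf{48}, 755--767.

Manner, H. and Segers, J. (2011). Tails of correlation mixtures of elliptical copulas. \emph{Insurance Math. Econom.} \textbf{48}, 153--160.

Melrose, R. B. (1992). Calculus of conormal distributions on manifolds with corners. \emph{Int. Math. Res. Not.} \textbf{1992}, no.~3, 51--61.

Miller, C. (1994). Expansions of the real field with power functions. \emph{Ann. Pure Appl. Logic} \textbf{68}, 79--94.

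Miller, D. J. (2006). A preparation theorem for Weierstrass systems. \emph{Trans. Amer. Math. Soc.} \textbf{358}, 4395--4439.

Soufflet, R. (2002). Asymptotic expansions of logarithmic-exponential functions. \emph{Bull. Braz. Math. Soc.} \textbf{33}, 125--146.

\endgroup

\end{document}
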